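# Restricted Isometry Property for All Subspaces: A Sharp Threshold for the Number of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian projection from $\mathbb R^N$ to $\mathbb R^n$ nearly preserves the projection $F$-norm distances within a finite set of low-dimensional subspaces. No single matrix can do this for all subspaces, because it has a kernel. We ask how many matrices are needed so that every pair of subspaces of dimension at most $d$ has its squared distance preserved within $1\pm\varepsilon$ by at least one of them. For fixed $\varepsilon$ and $1\ll d\ll n\ll N$, we prove that the answer is
$$(1+o(1))\Big(1+\frac1\varepsilon\Big)\frac{dN}{n}.$$
Independent Gaussian matrices attain this number, and no smaller family of linear maps works, however it is designed. Twice this number is necessary and sufficient for every pair to be preserved by a majority of the matrices.

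## 1 Introduction

Random projection comes with two kinds of guarantee. The Johnson–Lindenstrauss (JL) Lemma [2] protects a finite set of points, fixed before the matrix is drawn. The Restricted Isometry Property (RIP) [3] protects all sparse vectors at once, including those chosen afterwards.

Li and Gu [1] carried the first kind of guarantee from points to subspaces. For a finite set of subspaces of $\mathbb R^N$ of dimension at most $d$, a Gaussian matrix $\Phi\in\mathbb R^{n\times N}$ with enough rows satisfies, with high probability,
$$(1-\varepsilon)D^2(\mathcal X,\mathcal Y)\le D^2(\Phi\mathcal X,\Phi\mathcal Y)\le(1+\varepsilon)D^2(\mathcal X,\mathcal Y)\tag{1}$$
for all pairs in the set. Here $D$ is the projection $F$-norm distance.

### 1.1 Motivation

Remark 7 of [1] points out that the second kind of guarantee is impossible for subspaces: when $n<N$, some line is sent to the origin.

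This obstruction concerns one matrix. Suppose several compressed views of the data are available. A pair of subspaces can defeat any one view, but how many can it defeat together? If this number is small, the median over the views estimates every distance correctly, even for subspaces that depend on the matrices.

### 1.2 Main Contribution

We determine this number, including its leading constant. Put
$$m_*=\Big(1+\frac1\varepsilon\Big)\frac{dN}{n}.$$

**Theorem 1.** *For $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$ there is $C=C(\varepsilon,\gamma)$ such that the following hold whenever $d\ge C$, $n\ge Cd$ and $N\ge Cn$.*

*(a) Draw at most $e^{n/C}$ independent Gaussian $n\times N$ matrices. With probability at least $1-e^{-dN/C}$, every pair of subspaces of dimension at most $d$ satisfies (1) for all but fewer than $(1+\gamma)m_*$ of them.*

*(b) For any family of at most $(1-\gamma)m_*$ real $n\times N$ matrices, some pair of $d$-dimensional subspaces violates (1) for every matrix in the family.*

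Part (b) assumes nothing about rank, conditioning or incoherence. Thus Gaussian matrices are asymptotically optimal among all linear maps.

### 1.3 Related Works

#### 1.3.1 RIP for finite sets of subspaces [4, 5, 6]

Li, Liu and Gu [4] proved (1) with exponentially small failure probability. Jiao, Li and Gu [6] showed that individual principal angles are preserved. Xu, Li and Gu [5] showed that (1) holds whenever $\Phi$ is a near-isometry on $\mathcal X+\mathcal Y$ with error a small multiple of $\varepsilon$. Combined with a covering argument such as Lemma 4 below, their criterion bounds our number by $O(\varepsilon^{-2}dN/n)$. Theorem 1 shows that this loses a factor of order $1/\varepsilon$.

#### 1.3.2 Subspace designs and rank condensers [7, 8]

These works construct families of $n\times N$ matrices in which at most about $dN/n$ members fail to be injective on any one $d$-dimensional subspace. Theorem 1 is a metric counterpart. Asking for accurate distances multiplies the count by exactly $1+1/\varepsilon$.

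#### 1.3.3 Adaptive distance estimation [9]

Cherapanamjeri and Nelson use many independent sketches so that the norm of every vector is preserved by most of them. We take the majority formulation from that setting. Their objects are vectors, on which each sketch acts linearly.

#### 1.3.4 Compression of projection matrices [10]

Shen and Gu obtain an RIP on the whole Grassmannian by compressing the $N\times N$ projector itself. The output is then a vector of measurements of the projector. Here, as in [1], the data are compressed and the output is a subspace.

To our knowledge, the question answered by Theorem 1 has not been studied before.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The Euclidean norm of the $r$ largest singular values of $E$ is $\|E\|_{(r)}$. The orthogonal projector onto $\mathcal X$ is $P_{\mathcal X}$, and $P_{\mathcal X}^\perp=I-P_{\mathcal X}$.

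### 2.1 Principal angles and distance

**Definition 1** ([1]). The projection $F$-norm distance between subspaces of any dimensions is $D(\mathcal X,\mathcal Y)=\|P_{\mathcal X}-P_{\mathcal Y}\|_F/\sqrt2$.

Expanding the norms gives the following form of [1, Lemma 3].

**Lemma 1.** $D^2(\mathcal X,\mathcal Y)=\frac12(\dim\mathcal Y-\dim\mathcal X)+\|P_{\mathcal Y}^\perp P_{\mathcal X}\|_F^2$.

Let $\dim\mathcal X=d_1\le d_2=\dim\mathcal Y$. There are orthonormal bases $(u_i)$ of $\mathcal X$ and $(y_i)$ of $\mathcal Y$ with
$$u_i=\sqrt{1-s_i^2}\,y_i+s_iw_i,\qquad s_1\ge\dots\ge s_{d_1}\ge0.\tag{2}$$
The $s_i$ are the sines of the principal angles. The $w_i$ with $s_i>0$ are orthonormal and orthogonal to $\mathcal Y$. We set $s_i=0$ and $u_i=y_i$ for $d_1<i\le d_2$, and $w_i=0$ whenever $s_i=0$. Then $\|P_{\mathcal Y}^\perp P_{\mathcal X}\|_F^2=\sum_i s_i^2$.

### 2.2 Projection by a family of matrices

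**Definition 2.** A *family* is a list $\Phi_1,\dots,\Phi_m\in\mathbb R^{n\times N}$. It is *Gaussian* if all entries are independent $\mathcal N(0,1/n)$ variables.

Because we consider all subspaces, $\Phi_k\mathcal X$ may have smaller dimension than $\mathcal X$. Definition 1 still applies in that case.

## 3 Main Results

We show that the best distortion obtainable with $m$ matrices is $1/(1-\rho)$, where $\rho=dN/(mn)$. Theorem 1 follows from this.

### 3.1 Distortion of Gaussian families

**Theorem 2.** *Let $0<\rho<1$ and $K>1/(1-\rho)$. There are $C,c>0$, depending only on $\rho$ and $K$, with the following property. Suppose $d\ge C$, $Cd\le n\le N$ and $m\ge dN/(\rho n)$. With probability at least $1-3e^{-cmn}$, a Gaussian family contains, for every pair $\mathcal X,\mathcal Y$ of dimension at most $d$, a member $\Phi_k$ with*
$$K^{-1}D^2(\mathcal X,\mathcal Y)\le D^2(\Phi_k\mathcal X,\Phi_k\mathcal Y)\le KD^2(\mathcal X,\mathcal Y).$$

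*Proof.* See Section 4.1.

### 3.2 Distortion of arbitrary families

**Theorem 3.** *Let $0<\rho<1$ and $1<K<1/(1-\rho)$. Suppose $d$, $n/d$ and $N/n$ are large enough in terms of $\rho$ and $K$. For any family with $m\le dN/(\rho n)$, there are distinct $d$-dimensional subspaces $\mathcal X,\mathcal Y$ such that, for every $k$,*
$$\Phi_k\mathcal X=\Phi_k\mathcal Y\qquad\text{or}\qquad D^2(\Phi_k\mathcal X,\Phi_k\mathcal Y)>KD^2(\mathcal X,\mathcal Y).$$

*Proof.* See Section 4.2.

**Remark 1.** The constant has an informal explanation. Let $\mathcal X=\mathcal Z\oplus\mathrm{span}(\xi)$, and obtain $\mathcal Y$ by tilting $\xi$ slightly. The squared distance between the images is inversely proportional to $\mathrm{dist}^2(\Phi_k\xi,\Phi_k\mathcal Z)$. The shared part $\mathcal Z$ offers about $dN$ parameters for fitting the $mn$ coordinates of the vectors $\Phi_k\xi$. A least-squares fit should therefore remove a fraction $\rho$ of their energy. The main work in Theorem 3 is to obtain this gain in almost every view separately, for arbitrary matrices.

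### 3.3 Restricted Isometry Property for all subspaces

*Proof of Theorem 1.* Let $K=1+\varepsilon$ and $\rho_*=\varepsilon/(1+\varepsilon)$. Then $K=1/(1-\rho_*)$ and $m_*=dN/(\rho_*n)$.

For (b), apply Theorem 3 with $\rho=\rho_*/(1-\gamma)$.

For (a), apply Theorem 2 with $\rho=\rho_*/(1+\gamma)$ to each subfamily of size $m=\lceil(1+\gamma)m_*\rceil$. There are at most $e^{mn/C}$ subfamilies. For large $C$, all of them satisfy the conclusion with probability at least $1-e^{-dN/C}$. Since $1/K\ge1-\varepsilon$, no pair then violates (1) for $m$ members. ∎

**Remark 2.** It follows that the smallest family in which every pair satisfies (1) for a strict majority has $(2+o(1))m_*$ members. For such a family, the median of $D^2(\Phi_k\mathcal X,\Phi_k\mathcal Y)$ is within a factor $1\pm\varepsilon$ of $D^2(\mathcal X,\mathcal Y)$ for all pairs.

**Remark 3.** The family has more than $N$ rows in total, so the saving lies in the size of each view. With $\lceil10m_*\rceil$ Gaussian members, the median over $O(\ln(1/\delta))$ freshly sampled views is accurate with probability $1-\delta$. This holds even for a pair chosen with knowledge of the whole family.

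## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 2

We use three lemmas, proved in Appendices 6.1–6.3. The first is deterministic.

**Lemma 2.** *In the notation of (2), let*
$$\mathcal F=\mathrm{span}\{y_i,w_i:i\le r\},\qquad\mathcal Z=\mathrm{span}\{y_i:i>r\},\qquad E=P_{\mathcal X+\mathcal Y}(\Phi^{\mathsf T}\Phi-I)P_{\mathcal X+\mathcal Y}.$$
*Let $a,\mu\in(0,1]$, $\kappa\ge1$ and $\tau=\kappa/\sqrt r\le1$. Assume that*

*(i) $\|\Phi(f+z)\|^2\ge\max\{a\|f\|^2,\ \mu\|f+z\|^2\}$ for all $f\in\mathcal F$ and $z\in\mathcal Z$;*

*(ii) $\|P_{\mathcal F}EP_{\mathcal F}\|\le\tau$;*

*(iii) $\|E\|_{(r)}\le\kappa$.*

*Then, with $\beta=8\kappa\tau/\mu$,*
$$(a-\beta)D^2(\mathcal X,\mathcal Y)\le D^2(\Phi\mathcal X,\Phi\mathcal Y)\le(a^{-1}+\beta)D^2(\mathcal X,\mathcal Y).$$

The other two lemmas concern a Gaussian family. Lemma 3 supplies the sharp constant.

**Lemma 3.** *Let $b\le d$ and $h>0$. With probability at least $1-e^{-h^2mn/2}$, the following holds for all orthogonal subspaces $\mathcal F,\mathcal Z$ with $\dim\mathcal F\le b$ and $\dim\mathcal Z\le d$. If $v_k=f_k+z_k$ with $f_k\in\mathcal F$, $z_k\in\mathcal Z$ and $\|v_k\|\le1$, then*
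$$\frac1m\sum_k\big(\|v_k\|-\|\Phi_kv_k\|\big)\le\sqrt{\frac{dN}{mn}}\Big(\frac1m\sum_k\|z_k\|^2\Big)^{1/2}+6\sqrt{\frac dn}+\sqrt{\frac{bN}{mn}}+h.$$

**Lemma 4.** *Let $b,r\ge1$, $h>0$ and $u=\frac{bN}{mn}+\frac{br}n+h$. With probability at least $1-e^{-hmn}$, every subspace $\mathcal W$ of dimension at most $b$ satisfies*
$$\frac1m\sum_k\|P_{\mathcal W}(\Phi_k^{\mathsf T}\Phi_k-I)P_{\mathcal W}\|_{(r)}\le C_0(\sqrt u+u),$$
*where $C_0\ge1$ is an absolute constant.*

**Step 1) Constants.** Choose $\delta>\sqrt\rho$ and $\nu>0$ with $\nu+\delta<1$ and $a:=(1-\nu)^2-\delta^2>1/K$. Put
$$\mu=(1-\nu-\delta)^2,\qquad\theta=\tfrac14(1-\sqrt\rho/\delta),\qquad\kappa=6C_0/\theta.$$
Fix $r$ so large that $\tau\le1$, $a-\beta\ge1/K$ and $a^{-1}+\beta\le K$. Below, $h$ is a sufficiently small constant and $C$ is sufficiently large. It suffices to find, for each pair, a member satisfying (i)–(iii).

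**Step 2) Condition (i).** Call $k$ *bad* if some $v=f+z\in\mathcal F\oplus\mathcal Z$ has $\|\Phi_kv\|<(1-\nu)\|v\|-\delta\|z\|$. An index that is not bad satisfies (i), because $\|z\|\le\|v\|$ and, by Cauchy–Schwarz, $\sqrt a\|f\|+\delta\|z\|\le(1-\nu)\|v\|$.

For each bad $k$, scale its witness so that $\nu\|v_k\|+\delta\|z_k\|=\nu$. Then
$$\|v_k\|\le1,\qquad\|z_k\|\le\nu/\delta,\qquad\|v_k\|-\|\Phi_kv_k\|>\nu.$$
Set the other $v_k$ to zero. By Lemma 3 with $b=2r$, the fraction of bad indices is at most
$$\sqrt\rho/\delta+\nu^{-1}\big(6\sqrt{d/n}+\sqrt{2r/d}+h\big)\le1-3\theta.$$

**Step 3) Conditions (ii) and (iii).** In Lemma 4 with $b=2d$ we have $u\le4$. By Markov's inequality, (iii) fails for at most a fraction $\theta$ of the indices. With $b=2r$ we have $u\le2r/d+2r^2/n+h$, which is as small as we wish. So (ii) also fails for at most a fraction $\theta$.

The three events used are uniform over all pairs. On their intersection, every pair has an index satisfying (i)–(iii). ∎

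### 4.2 Proof of Theorem 3

A *$K'$-certificate* for a family consists of a $d$-dimensional subspace $\mathcal X$, nonzero vectors $\xi,w\in\mathbb R^N$, and nonzero $v_1,\dots,v_m\in\mathcal X$ such that, for every $k$,
$$\Phi_kw\perp\Phi_k\mathcal X,\qquad\langle\xi,v_k\rangle^2\|\Phi_kw\|^2\ge K'\|\xi\|^2\|w\|^2\|\Phi_kv_k\|^2.\tag{3}$$

**Lemma 5.** *A family with a $K'$-certificate satisfies the conclusion of Theorem 3 for every $K<K'$.*

The next lemma is a regularized form of the radial isotropic position of Tyler [12] and Forster [13].

**Lemma 6.** *Let $N=pn$, $m=\ell p$ and $0<\delta<1$. Suppose the family splits into $\ell$ batches of $p$ members, each stacking to an invertible matrix. Then there is $B\succ0$ with*
$$\|B\|_F=1,\qquad\|B\|^2\le\frac1{\delta N},\qquad\sum_{l=1}^mP_l\preceq\frac\ell{1-\delta}I,$$
*where $P_l$ is the projector onto the row space of $\Phi_lB$.*

These lemmas are proved in Appendices 6.4 and 6.5.

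Write $\varphi(s)=s/(1+s)$. Fix $K'$, $t$ and $\delta\in(0,1)$ with
$$K<K'<1+t,\qquad\varphi(t)<\rho(1-\delta)^2.$$
We construct a $K'$-certificate in five steps. Asymptotic notation refers to $\omega=\min\{d,n/d,N/n\}\to\infty$ and is uniform over families. The symbols $o_P$ and $O_P$ denote the corresponding bounds in probability.

**Step 1) Normalization.** Restrict the maps to a subspace of dimension $n\lfloor N/n\rfloor$, and add members if necessary. We may then assume $N=pn$ and $m=\ell p$ with $\ell=(1+o(1))d/\rho$.

The vectors in (3) can be normalized, so by compactness the families with a $K'$-certificate form a closed set. We may therefore also assume the invertibility in Lemma 6.

Condition (3) is unchanged when a member is rescaled or multiplied on the left by an orthogonal matrix. By the singular value decomposition, we can arrange that
$$\Phi_lB=M_l\Psi_l,\qquad\Psi_l\Psi_l^{\mathsf T}=I_n,\qquad M_l=\mathrm{diag}(\sqrt{a_{l,i}}),\qquad\sum_{i>d}a_{l,i}=1,$$
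with $a_{l,1}\ge\dots\ge a_{l,n}>0$. Thus $P_l=\Psi_l^{\mathsf T}\Psi_l$.

Consider the integers $q=2^{8^j}$ between $\ln\omega$ and $\omega^{1/3}$. Their number tends to infinity. The intervals $(n/q^2,\,n/q^{1/4}]$ are disjoint and lie above $d$. Hence one such $q$ satisfies
$$\frac1m\sum_l\ \sum_{n/q^2<i\le n/q^{1/4}}a_{l,i}=o(1).\tag{4}$$
Fix it, and set
$$J=\Big\lfloor\frac{(1-\delta)d}{q+1}\Big\rfloor,\qquad\Pi=\frac1{Jq}\sum_lP_l,\qquad\Lambda=\frac{I-\varphi(t)\Pi}t.$$
Since $\|\Pi\|\le(1+o(1))/(\rho(1-\delta)^2)$, we have $\Lambda\succeq\lambda I$ for a constant $\lambda>0$. Note that $m/(Jq)$ is of order $N/n$.

**Step 2) A random least-squares fit.** Draw the following independently:

- standard Gaussian vectors $x,y\in\mathbb R^N$;
- a uniformly random assignment of the indices $1,\dots,m$ to $J$ groups;
- uniform vectors $\bar c_l\in\{\pm q^{-1/2}\}^q$ and uniform signs $\sigma_l$.

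Put $\xi=Bx$, $w=By$, $c_l=\sigma_l\bar c_l$ and $A_l=\bar c_l^{\mathsf T}\otimes\Psi_l$. For a group $\Gamma$, stack the $A_l$ with $l\in\Gamma$ into a matrix $A$, and stack the corresponding $\sigma_l\Psi_lx$ into a vector $\eta$. Define
$$G=(I_q\otimes\Lambda+A^{\mathsf T}A)^{-1},\qquad z=GA^{\mathsf T}\eta.$$
Let $Z\in\mathbb R^{N\times q}$ have the $q$ blocks of $z$ as its columns. Let $T$ be the average of the $q$ diagonal $N\times N$ blocks of $G$. A superscript $(l)$ means that $l$ is omitted from its group, with $\Lambda$ unchanged. Put $Q_l=A_lG^{(l)}A_l^{\mathsf T}$ and $\Pi_\Gamma=q^{-1}\sum_{l\in\Gamma}P_l$. For each of the $J$ groups, independence gives
$$\mathbb E\|\Pi_\Gamma-\Pi\|_F^2\le\frac{mn}{Jq^2}=O(N/q).\tag{5}$$

Let $\mathcal H_\Gamma$ be spanned by the first $\lfloor n/q^2\rfloor$ rows of each $\Psi_l$ with $l\in\Gamma$, together with all $m$ vectors $B\Phi_l^{\mathsf T}\Phi_lw$. Then $\mathbb E\dim\mathcal H_\Gamma=O(N/q)$, and
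$$B\mathcal H_\Gamma^\perp\subseteq\mathcal O:=\{v:\Phi_lv\perp\Phi_lw\text{ for all }l\}.$$

From now on, $k$ is an independent uniform index, and $G,Z,\mathcal H$ belong to its group. Again $\mathbb E\dim\mathcal H=O(N/q)$. Appendix 6.6 proves the following estimate by the leave-one-out resolvent method (see [14]).

**Lemma 7.** $\mathbb E\|Q_k-tI\|_F^2+\mathbb E\|\Psi_kT^{(k)}\Psi_k^{\mathsf T}-tI\|_F^2=O(n/\sqrt q)$.

Let $\mathbb E'$ denote expectation over $x$ and the signs only. Since $\mathbb E'\eta\eta^{\mathsf T}=I$, we have $\mathbb E'zz^{\mathsf T}=GA^{\mathsf T}AG\preceq G\preceq I/\lambda$. So for any matrix $L$ not depending on $x$ or the signs,
$$\mathbb E'\big[\|Lx\|^2+\|LZc_k\|^2+q^{-1}\|LZ\|_F^2\big]=O(\|L\|_F^2),\tag{6}$$
and likewise for $Z^{(k)}$. If $L$ is square of rank at most $n$, then also
$$\mathbb E'(x^{\mathsf T}Lx)^2\le(\mathrm{tr}\,L)^2+2\|L\|_F^2\le3n\|L\|_F^2.\tag{7}$$

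**Step 3) The residual in one view.** Let $V=\Phi_kBP_{\mathcal H}^\perp$. Its first $d$ rows vanish, so $\|V\|_F\le1$. Let $M$ be $M_k$ with the entries of index $i\le n/q^{1/4}$ set to zero. Since $a_{k,i}\le1/(i-d)$ for $i>d$,
$$\|M\|_F\le1,\qquad\|M\|^2\le2q^{1/4}/n.$$
By (5) and Cauchy–Schwarz,
$$\mathbb E\|\Psi_kP_{\mathcal H}\|_F^2=\frac qm\sum_\Gamma\mathbb E\,\mathrm{tr}(\Pi_\Gamma P_{\mathcal H_\Gamma})=O(n/\sqrt q).$$
The rows of $V$ with $i\le n/q^2$ vanish, and (4) controls those with $n/q^2<i\le n/q^{1/4}$. Therefore
$$\|V-M\Psi_k\|_F=o_P(1).\tag{8}$$

Put $u=\Psi_k(x-Z^{(k)}c_k)$. The identity $GA_k^{\mathsf T}=G^{(k)}A_k^{\mathsf T}(I+Q_k)^{-1}$ gives
$$z-z^{(k)}=\sigma_kG^{(k)}A_k^{\mathsf T}(I+Q_k)^{-1}u,\qquad\Psi_k(x-Zc_k)=(I+Q_k)^{-1}u.\tag{9}$$
Write $\zeta=Vx$ and $Y=VZ^{(k)}$. We claim that
$$\Big\|V(x-Zc_k)-\frac{\zeta-Yc_k}{1+t}\Big\|=o_P(1),\tag{10}$$
$$\|VZ-Y\|_F=O_P(1),\tag{11}$$
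$$\|\zeta\|^2\le1+o_P(1),\qquad q^{-1}\|Y\|_F^2\le t+o_P(1).\tag{12}$$

For (10), estimates (6) and (8) let us replace $V$ by $M\Psi_k$. Then use (9), (6) and the following consequence of Lemma 7:
$$\big\|M\big[(I+Q_k)^{-1}-(1+t)^{-1}I\big]\big\|_F^2\le\|M\|^2\|Q_k-tI\|_F^2=o_P(1).$$

For (11), estimates (9) and (6) give
$$\mathbb E'\|VZ-Y\|_F^2=O\big(\|(I_q\otimes V)G^{(k)}A_k^{\mathsf T}\|_F^2\big).$$
Neither $V$ nor $G^{(k)}$ depends on $\bar c_k$, and the average of $A_k^{\mathsf T}A_k$ over $\bar c_k$ is at most $I/q$. So the right side has mean $O(1)$.

For (12), again replace $V$ by $M\Psi_k$. Under $\mathbb E'$, the variable $\|M\Psi_kx\|^2$ has mean at most $1$ and variance at most $2\|M\|^2=o(1)$. This proves the first bound.

Next, $q^{-1}\|M\Psi_kZ^{(k)}\|_F^2$ is a quadratic form in $\eta^{(k)}$. Its matrix $\Xi\succeq0$ satisfies, by Lemma 7,
$$\|\Xi\|\le\frac{\|M\|^2}{q\lambda},\qquad\mathrm{tr}\,\Xi\le\mathrm{tr}(M^2\Psi_kT^{(k)}\Psi_k^{\mathsf T})\le t+o_P(1).$$
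The diagonal blocks contribute $x^{\mathsf T}\big(\sum_l\Psi_l^{\mathsf T}\Xi_{ll}\Psi_l\big)x$. This has mean $\mathrm{tr}\,\Xi$ and variance $O(d\|\Xi\|\,\mathrm{tr}\,\Xi)$, because $\|\sum_lP_l\|=O(d)$. The off-diagonal blocks carry factors $\sigma_l\sigma_{l'}$. By (7), their sum has second moment at most $6n\|\Xi\|_F^2\le6n\|\Xi\|\,\mathrm{tr}\,\Xi$. Both quantities are $o_P(1)$, proving (12).

**Step 4) Removing the fluctuation.** The norm of $\zeta-Yc_k$ need not concentrate when views overlap heavily. We fix this by changing $c_k$ slightly.

Let $\Theta$ project $\mathbb R^q$ onto the span of $Y^{\mathsf T}\zeta$ and the top $\sqrt q$ right singular vectors of $Y$. Given $k$, the vector $c_k$ is independent of $(\zeta,Y,\Theta)$. Hence $\mathbb E\|\Theta c_k\|^2\le(\sqrt q+1)/q=o(1)$.

Also $\|Y(I-\Theta)\|^2\le\|Y\|_F^2/\sqrt q$. Over the choice of $c_k$, the variable $\|Y(I-\Theta)c_k\|^2$ therefore has mean at most $\|Y\|_F^2/q$ and variance at most $2q^{-1/2}(\|Y\|_F^2/q)^2$. By (12), it is at most $t+o_P(1)$.

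Define
$$c_k'=c_k-\frac{\Theta c_k}{1+t},\qquad v_k=BP_{\mathcal H}^\perp(x-Zc_k').$$
By (10) and (11), $\Phi_kv_k$ is within $o_P(1)$ of $(\zeta-Y(I-\Theta)c_k)/(1+t)$. The two vectors in the numerator are orthogonal. Hence
$$\|\Phi_kv_k\|^2\le\frac1{1+t}+o_P(1).\tag{13}$$

**Step 5) The certificate.** Lemma 6 and Chebyshev's inequality show that $\|\xi\|^2$ and $\|w\|^2$ are both $1+o_P(1)$.

The variable $\|\Phi_kw\|^2$ is a sum of independent $\chi_1^2$ variables with weights $a_{k,i}$. Lower the first $d$ weights to $a_{k,d}$. The total weight is still at least $1$, and no weight exceeds $1/d$ of the total. Thus $\|\Phi_kw\|^2\ge1-o_P(1)$.

Next,
$$\langle\xi,v_k\rangle=x^{\mathsf T}B^2P_{\mathcal H}^\perp x-x^{\mathsf T}B^2P_{\mathcal H}^\perp Zc_k'.$$
Under $\mathbb E'$, the first term has mean $1-O(\dim\mathcal H/N)$ and variance $O(1/N)$. For the second, note that $\|c_k'\|\le1$. Averaging over the signs and applying (7) to each block gives
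$$\mathbb E'\|Z^{\mathsf T}P_{\mathcal H}^\perp B^2x\|^2\le3n\|(I_q\otimes B^2P_{\mathcal H}^\perp)GA^{\mathsf T}\|_F^2=O(nq/N)=o(1).$$
Hence $\langle\xi,v_k\rangle=1+o_P(1)$.

Together with (13) and $K'<1+t$, these estimates show that, with probability $1-o(1)$, the vector $v_k$ is nonzero and satisfies the inequality in (3). Fix an outcome in which this holds for all but $o(m)$ indices. Each group contributes at most $q+1$ dimensions, so the $v_k$ span a subspace of $\mathcal O$ of dimension at most $J(q+1)\le(1-\delta)d$.

Split the exceptional indices into $o(d)$ batches of size at most $p/2$. The common kernel of a batch meets $\mathcal O$ in dimension at least $N/2-m>0$. Use one nonzero vector of this intersection as $v_k$ for the whole batch. It satisfies the inequality in (3) trivially.

All the $v_k$ now span at most $d$ dimensions of $\mathcal O$. Since $\dim\mathcal O\ge N-m\ge d$, we can extend their span to a $d$-dimensional $\mathcal X\subseteq\mathcal O$. This is a $K'$-certificate, and Lemma 5 finishes the proof. ∎

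## 5 Conclusion

An RIP for all subspaces is impossible with one matrix, and becomes possible with a family at the sharp threshold $(1+1/\varepsilon)dN/n$. Gaussian matrices attain the threshold. Extremal pairs can be taken to share all but one direction. We have not optimized the constant $C$ in Theorem 1. The regimes in which $d$, $n/d$ or $N/n$ stays bounded are not covered, and we do not give an explicit optimal family.

## 6 Appendix

We use standard facts from [15]: Gaussian concentration, Bernstein's inequality, volume bounds for nets, and $\mathbb E\|H\|\le\sqrt N+\sqrt m$ for a standard Gaussian $N\times m$ matrix $H$.

### 6.1 Proof of Lemma 2

Let $S=\mathrm{diag}(s_i)$ and $\sigma^2=\sum_is_i^2$. Let $\Delta$ have columns $s_ie_i$, where $e_i$ is any unit vector in $\mathrm{span}(y_i,w_i)$. These columns are orthogonal, and $s_i^2\le\sigma^2/r$ for $i>r$. Hence
$$\sum_{i>r}s_i^2\|Ee_i\|^2\le\frac{\sigma^2}r\|E\|_{(r)}^2\le\tau^2\sigma^2,\qquad\|\Delta^{\mathsf T}E\Delta\|_*\le3\tau\sigma^2.\tag{14}$$
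For the second bound, split $\Delta$ into its first $r$ columns and the rest, and use (ii) and the first bound.

Let $W=[y_1,\dots,y_{d_2}]$ and $G=W^{\mathsf T}\Phi^{\mathsf T}\Phi W$. By (i), $G\succeq\mu I$. Put $j=d_1-\dim\Phi\mathcal X$ and $\hat\sigma=\|P_{\Phi\mathcal Y}^\perp P_{\Phi\mathcal X}\|_F$. By Lemma 1, it suffices to prove
$$(a-\beta)\sigma^2\le\hat\sigma^2\qquad\text{and}\qquad\hat\sigma^2+j\le(a^{-1}+\beta)\sigma^2.$$

*Upper bound.* Let $\mathcal X'=\mathrm{span}(u_1,\dots,u_{d_2})\supseteq\mathcal X$ and $j'=d_2-\dim\Phi\mathcal X'\ge j$. Then
$$\hat\sigma^2+j\le\|P_{\Phi\mathcal Y}^\perp P_{\Phi\mathcal X'}\|_F^2+j'=\|P_{\Phi\mathcal X'}^\perp P_{\Phi\mathcal Y}\|_F^2.$$
The matrix $\Delta=P_{\mathcal X'}^\perp W$ has the form required for (14). The right side is therefore at most
$$\|\Phi\Delta G^{-1/2}\|_F^2\le\sum_is_i^2(G^{-1})_{ii}+3\tau\sigma^2/\mu.$$
For $i\le r$, condition (i) gives
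$$(G^{-1})_{ii}=\max_{0\ne v\in\mathcal Y}\frac{\langle y_i,v\rangle^2}{\|\Phi v\|^2}\le\frac1a.$$
For $i>r$, the identity $G^{-1}=I-G^{-1}W^{\mathsf T}EW$ gives $(G^{-1})_{ii}\le1+\|Ey_i\|/\mu$. By (14) and Cauchy–Schwarz, the total is at most $(a^{-1}+4\tau/\mu)\sigma^2$.

*Lower bound.* Restrict the indices to $i\le d_1$. Let $U=[u_1,\dots,u_{d_1}]$ and $R=P_{\Phi\mathcal Y}^\perp\Phi U$. Expanding $\|P_{\Phi\mathcal Y}^\perp P_{\Phi\mathcal X}-R(\Phi U)^{\mathsf T}\|_F^2\ge0$ gives
$$\hat\sigma^2\ge\|R\|_F^2-\mathrm{tr}(R^{\mathsf T}R\,U^{\mathsf T}EU).$$
The columns of $R$ are $s_iP_{\Phi\mathcal Y}^\perp\Phi w_i$, so $R^{\mathsf T}R=SHS$ with $\|H\|\le1+\kappa$. By (14) with $\Delta=US$, the trace is at most $3(1+\kappa)\tau\sigma^2$.

Suppose $s_i>0$. For $i\le r$, condition (i) gives $\|P_{\Phi\mathcal Y}^\perp\Phi w_i\|^2\ge a$. For $i>r$,
$$\|P_{\Phi\mathcal Y}^\perp\Phi w_i\|^2=\|\Phi w_i\|^2-\|G^{-1/2}W^{\mathsf T}Ew_i\|^2\ge1-\|Ew_i\|-\|Ew_i\|^2/\mu.$$
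By (14), $\|R\|_F^2\ge(a-\tau-\tau^2/\mu)\sigma^2$. The errors total at most $\beta\sigma^2$. ∎

### 6.2 Proof of Lemma 3

We use Gordon's theorem [11] in the following form. Let $(X_{ij})$ and $(Y_{ij})$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\le\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any constants $\psi_i$,
$$\mathbb E\min_i\max_j(Y_{ij}+\psi_i)\ge\mathbb E\min_i\max_j(X_{ij}+\psi_i).$$
By approximation, this extends to continuous processes on compact sets.

Write $\Phi_k=G_k/\sqrt n$. On the compact set of admissible tuples $(f_k,z_k)_k$, define
$$\psi=\sqrt{dN}\Big(\sum_k\|z_k\|^2\Big)^{1/2}-\sqrt n\sum_k\|v_k\|,\qquad\Omega=\min\Big(\sum_k\|G_kv_k\|+\psi\Big).$$
For unit vectors $e_k\in\mathbb R^n$, compare
$$Y=\sum_k\big(\langle e_k,G_kv_k\rangle+\zeta_k\|v_k\|\big),\qquad X=\sum_k\big(\|v_k\|\langle g_k,e_k\rangle+\langle h_k,v_k\rangle\big),$$
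where $\zeta_k,g_k,h_k$ are independent standard Gaussians. The difference of covariances is
$$\sum_k(1-\langle e_k,e_k'\rangle)(\|v_k\|\|v_k'\|-\langle v_k,v_k'\rangle).$$
It is nonnegative and vanishes when $v=v'$, so Gordon's theorem applies.

With $H=[h_1,\dots,h_m]$, Cauchy–Schwarz gives
$$\Big|\sum_k\langle h_k,v_k\rangle\Big|\le\|H\|\Big(\sqrt{bm}+\sqrt d\,\Big(\sum_k\|z_k\|^2\Big)^{1/2}\Big).$$
We also have $\mathbb E(\|H\|-\sqrt N)_+\le2\sqrt m$ and $\mathbb E\big|\|g_k\|-\sqrt n\big|+\mathbb E|\zeta_k|\le3$. These bounds give $\mathbb E\Omega\ge-6m\sqrt d-\sqrt{bmN}$.

Finally, $\Omega$ is a $\sqrt m$-Lipschitz function of $(G_k)$. So $\Omega\ge\mathbb E\Omega-hm\sqrt n$ with probability at least $1-e^{-h^2mn/2}$. Divide by $m\sqrt n$. ∎

### 6.3 Proof of Lemma 4

The quantity to be bounded is at most the supremum of
$$\frac1m\sum_k\langle\Phi_k^{\mathsf T}\Phi_k-I,\ UA_kB_k^{\mathsf T}V^{\mathsf T}\rangle$$
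over $U,V\in\mathbb R^{N\times b}$ and $A_k,B_k\in\mathbb R^{b\times r}$ with $\|U\|,\|V\|,\|A_k\|,\|B_k\|_F\le1$.

This form is linear in each of $U$, $V$, $(A_k)$ and $(B_k)$. Passing to $1/8$-nets of the four unit balls loses at most a factor $2$ and leaves at most $17^{2bN+2mbr}$ points. At each point, the form is an average of $mn$ independent centered Gaussian quadratic forms, whose matrices have Frobenius norm at most $1$. Bernstein's inequality and a union bound give the claim. ∎

### 6.4 Proof of Lemma 5

Normalize $\xi$ and $w$. When $\Phi_k$ is injective on $\mathcal X$, define
$$R_k(\mathcal X,\xi,w)=\mathrm{dist}^2(\Phi_kw,\Phi_k\mathcal X)\max_{0\ne v\in\mathcal X}\frac{\langle\xi,v\rangle^2}{\|\Phi_kv\|^2}.$$
In that case $R_k\ge K'$ at the certificate, and $R_k$ is continuous there.

Choose $\mathcal X_j\to\mathcal X$ with $\dim\Phi_k\mathcal X_j=\min\{d,\mathrm{rank}\,\Phi_k\}$ for all $k$. Consider the members of rank greater than $d$ that are not injective on $\mathcal X$. For each, fix a unit kernel vector $e_k\in\mathcal X$. Pass to a subsequence on which $\Phi_k\mathcal X_j$ converges to a $d$-dimensional subspace $\mathcal L_k$.

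Perturb the unit vectors $\xi,w$ slightly so that $\langle\xi,e_k\rangle\ne0$ and $\Phi_kw\notin\mathcal L_k$ for these members, and so that $\xi\not\perp\mathcal X$ and $w\notin\mathcal X$. For these members, $R_k(\mathcal X_j,\xi,w)\to\infty$. Replacing $\mathcal X$ by $\mathcal X_j$ with $j$ large, we get $R_k>K$ for every member of rank greater than $d$.

Replace $\xi$ and $w$ by their normalized projections onto $\mathcal X$ and $\mathcal X^\perp$, respectively. This does not decrease any $R_k$. Let
$$\mathcal Y=\{v+\theta\langle\xi,v\rangle w:v\in\mathcal X\},$$
so that $D^2(\mathcal X,\mathcal Y)=\theta^2/(1+\theta^2)$.

Take an orthonormal basis matrix $U$ of $\mathcal X$, and put $e=U^{\mathsf T}\xi$ and $A_\theta=\Phi_k(U+\theta we^{\mathsf T})$. For members of rank greater than $d$, Lemma 1 gives
$$D^2(\Phi_k\mathcal X,\Phi_k\mathcal Y)=\theta^2\,\mathrm{dist}^2(\Phi_kw,\Phi_k\mathcal X)\;e^{\mathsf T}(A_\theta^{\mathsf T}A_\theta)^{-1}e=\theta^2(R_k+o(1))$$
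as $\theta\to0$. For the other members, both images equal the range of $\Phi_k$ when $\theta$ is small. ∎

### 6.5 Proof of Lemma 6

On positive definite matrices, consider
$$g(R)=\frac{1-\delta}\ell\sum_l\ln\det(\Phi_lR\Phi_l^{\mathsf T})-\ln\det R+\mathrm{tr}\,R.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applied to each batch, this gives $g(R)\ge\mathrm{tr}\,R-\delta\ln\det R-\text{const}$. So $g$ has a minimizer $R\succ0$.

Conjugating the stationarity equation by $R^{1/2}$ gives
$$\frac{1-\delta}\ell\sum_lP_l=I-R,$$
where $P_l$ projects onto the row space of $\Phi_lR^{1/2}$. Hence $R\preceq I$ and $\mathrm{tr}\,R=\delta N$. Take $B=(R/(\delta N))^{1/2}$. ∎

### 6.6 Proof of Lemma 7

Fix one of the $J$ groups $\Gamma$. For $l\in\Gamma$, let $G^{(l)}_{ij}$ denote the $N\times N$ blocks of $G^{(l)}$, and put
$$S_l=\sum_{i,j}\bar c_{li}\bar c_{lj}G^{(l)}_{ij},\qquad\bar Q_l=\Psi_lT\Psi_l^{\mathsf T}.$$
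Then $Q_l=\Psi_lS_l\Psi_l^{\mathsf T}$. Averaging over $\bar c_l$ gives
$$\mathbb E\|(S_l-T^{(l)})\Psi_l^{\mathsf T}\|_F^2\le\frac2{q^2}\|G^{(l)}(I_q\otimes\Psi_l^{\mathsf T})\|_F^2\le\frac{2n}{q\lambda^2}.$$
The matrix $G^{(l)}-G$ has rank at most $n$ and norm at most $1/\lambda$. Thus, conditionally on the groups,
$$\|T-T^{(l)}\|_F^2=O(n/q),\qquad\mathbb E\|(S_l-T)\Psi_l^{\mathsf T}\|_F^2=O(n/q).\tag{15}$$

Averaging the diagonal blocks of $G(I_q\otimes\Lambda+A^{\mathsf T}A)=I$ gives
$$I=T\Lambda+\frac1q\sum_{l\in\Gamma}S_l\Psi_l^{\mathsf T}(I+Q_l)^{-1}\Psi_l.$$
Multiply by $T-tI$, take the trace, and replace $S_l,Q_l$ by $T,\bar Q_l$. Each replacement costs $O(\sqrt n\,\|(S_l-T)\Psi_l^{\mathsf T}\|_F)$. Since $\mathbb E|\Gamma|=O(qN/n)$, (15) gives
$$\mathrm{tr}(T-tI)=\mathrm{tr}[(T-tI)T\Lambda]+\frac1q\sum_{l\in\Gamma}\mathrm{tr}\big[\Psi_l(T^2-tT)\Psi_l^{\mathsf T}(I+\bar Q_l)^{-1}\big]+\mathcal E,$$
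with $\mathbb E|\mathcal E|=O(N/\sqrt q)$.

The first term on the right is at least $t\,\mathrm{tr}[(T-tI)\Lambda]$. Since $\Psi_lT^2\Psi_l^{\mathsf T}\succeq\bar Q_l^2$, each trace in the sum is at least
$$\mathrm{tr}[(\bar Q_l-tI)\varphi(\bar Q_l)]\ge\varphi(t)\,\mathrm{tr}(\bar Q_l-tI)+c\|\bar Q_l-tI\|_F^2,$$
where $c=1/((1+t)(1+1/\lambda))$.

Because $t\Lambda+\varphi(t)\Pi=I$, the linear terms cancel up to the difference $\Pi_\Gamma-\Pi$. We obtain
$$\frac cq\sum_{l\in\Gamma}\|\bar Q_l-tI\|_F^2\le|\mathcal E|+\big|\mathrm{tr}[(\Pi_\Gamma-\Pi)(T-tI)]\big|.$$
By (5), the right side has mean $O(N/\sqrt q)$. Summing over the $J$ groups and dividing by $m$ gives $\mathbb E\|\bar Q_k-tI\|_F^2=O(n/\sqrt q)$. The lemma now follows from (15). ∎
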